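# Source-Only Domain Discriminators: A Characterization via Hidden Expanders

Claude

*Autonomous unpublished manuscript*

## Abstract

Continual domain adaptation would need no replay for alignment if a discriminator built from the source alone could expose every later target that is far from it in $\mathcal H$-divergence. We determine for which classes $\mathcal H$ of binary discriminators this is possible, uniformly over finitely supported distributions. The only obstruction is a sequence of near-perfect expanders hidden in sparse parts of the class. If they are present, no source-only head has any guaranteed power, even against divergence close to $1$. If they are absent, a boosting procedure that never sees the target produces a randomized head whose response to every target is polynomial in the divergence.

On $n$-bit features, such heads can be learned from source samples and frozen into an ensemble valid for all targets at once, at a cost nearly linear in $n$. An ensemble of size independent of the domain exists exactly when $\mathcal H$ has uniformly bounded bracketing numbers, which we show is a strictly stronger condition. For linear discriminators in fixed dimension $d\ge2$, the optimal response to divergence $\epsilon$ is of order $\epsilon^{(d+1)/2}$. The guarantees are statistical, not computational.

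## 1 Introduction

Unsupervised domain adaptation (UDA) carries a predictor from a labeled source to an unlabeled target. Adversarial methods reduce the $\mathcal H$-divergence between the two feature distributions, and they measure it by training a discriminator on both [2, 3]. In continual learning, most of the source data are gone by the time the target arrives.

Shen, Ji, Ma and Gao [1] address this with two heads. One is trained on the source alone and frozen. The other is trained later, on the target and a small replay buffer. Their analysis improves a Rademacher bound under the assumption that the frozen head scores source points high and target points low. They name source-free adversarial adaptation as the next goal.

That assumption contains the basic question. A head that has never seen the target has no evident reason to react to it. *For which classes $\mathcal H$ can a source-only head react to every shift that a discriminator in $\mathcal H$ could detect?* Finite VC dimension settles the corresponding question when the discriminator is trained on both domains. For source-only heads, the answer is a spectral condition.

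**Contributions**

(i) We bound the power of the best randomized source-only head from above and below in terms of one parameter $\lambda(\mathcal H)$. The power is either zero at every divergence below $1$, or polynomial in the divergence (Theorem 1). The main step is a boosting procedure that uses no target data.

(ii) On a finite feature space, we learn from source samples a frozen ensemble that a feature extractor cannot fool (Theorem 2).

(iii) We characterize the classes for which the size of a frozen ensemble can be independent of the feature space (Theorem 3). We separate this property from the existence of a randomized head (Theorem 4).

(iv) We find the power, up to constants, for linear discriminators and fixed ReLU architectures in every fixed dimension $d\ge2$ (Theorem 5).

## 2 Preliminary

**Domains and Discriminators.** Let $\mathcal H$ be a nonempty family of subsets of a feature space $X$, closed under complement. It may be the disagreement class of a family of label predictors, together with the complements. Write $Pf=\mathbb E_{x\sim P}f(x)$ and
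$$d_{\mathcal H}(S,T)=\max_{h\in\mathcal H}\,\big(T(h)-S(h)\big)\in[0,1].$$
We give all definitions for finite $X$. For infinite $X$, each quantity is its worst case over the restrictions of $\mathcal H$ to finite subsets. Thus all distributions in our statements are finitely supported.

**Source-Only Heads.** A *head* is a random function $\phi:X\to\{-1,1\}$. Scores in $[-1,1]$ are covered by randomized rounding. A head need not belong to $\mathcal H$.

**Definition 2.1 (Source-Only Power).** For $0<\epsilon<1$,
$$\delta_{\mathcal H}(\epsilon)=\inf_S\ \max_{\phi}\ \inf_{T:\ d_{\mathcal H}(S,T)\ge\epsilon}\ \mathbb E\,|T\phi-S\phi|,$$
where an empty inner infimum is $2$.

The law of the head depends on $S$ and is chosen before $T$. A discriminator chosen after $T$ would achieve at least $2\epsilon$.

**Finite VC Dimension Is Not Enough.** Let $P$ be a distribution on pairs $(h,x)$ with $x\in h$. Let its marginals be $\pi$ on $\mathcal H$ and $\nu$ on $X$. Its *density* is $\operatorname{dens}(P)=\mathbb E_{h\sim\pi}\nu(h)$. Its *maximal correlation* $\rho(P)$ is the least $\rho$ such that
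$$\big|\mathbb E_P[a(h)b(x)]-(\pi a)(\nu b)\big|\le\rho\,\|a\|_{L_2(\pi)}\|b\|_{L_2(\nu)}\quad\text{for all }a,b.$$
Equivalently, $\rho(P)$ is the second singular value of the matrix $P(h,x)/\sqrt{\pi(h)\nu(x)}$.

**Definition 2.2 (Hidden Expanders).** Put
$$\lambda(\mathcal H)=\inf_P\ \max\{\rho(P),\operatorname{dens}(P)\}.$$
We say that $\mathcal H$ *hides expanders* if $\lambda(\mathcal H)=0$.

When both terms are small, $x\in h$ always holds under $P$ and rarely holds for independent $h$ and $x$. Yet every function of $x$ is almost uncorrelated with every function of $h$.

For example, choose a uniformly random incident line and point in a projective plane of order $q$. Then $\rho=\sqrt q/(q+1)$ and the density is at most $1/q$. So lines over the algebraic closure of $\mathbb F_2$ hide expanders, although their VC and Littlestone dimensions are finite. This example is classical [7, 11]. Theorem 1 shows that every failure of source-only heads has the same cause.

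**Factorization Norm.** The norm $\gamma_2(F)$ is the least value of $\max_h|a_h|\cdot\max_x|b_x|$ over Euclidean factorizations $F(h,x)=\langle a_h,b_x\rangle$. Applying the definition of $\rho$ coordinatewise and using Cauchy–Schwarz gives
$$|\mathbb E_PF-\mathbb E_{\pi\times\nu}F|\le\rho(P)\,\gamma_2(F).\tag{1}$$
We use two forms of Grothendieck's theorem, whose real constant is less than $2$ [18].

* **(G1)** If $a^\top\Delta b\le c$ for all sign vectors $a,b$, then there are probability vectors $p,q$ such that $|a^\top\Delta b|\le2c\|a\|_{L_2(p)}\|b\|_{L_2(q)}$ for all real $a,b$.
* **(G2)** Every matrix $F$ can be written as $F(h,x)=2\gamma_2(F)\,\mathbb E[s(h)\sigma(x)]$ for some jointly distributed sign vectors $s,\sigma$.

## 3 Methodology

### 3.1 Boosting Without the Target

We begin with heads that notice only the most extreme shifts.

**Definition 3.1 (Weak Learner).** An *$\alpha$-weak learner* assigns to every distribution $Q$ a head $\psi_Q$ such that $\mathbb E|T\psi_Q-Q\psi_Q|\ge\alpha$ whenever some $h\in\mathcal H$ has $Q(h)\le\alpha$ and $T(h)=1$.

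Ordinary boosting reweights the examples on which earlier rounds fail. Here those failures depend on an unseen target. We instead apply the weak learner recursively to the conditional distributions $S_C=S(\cdot\mid C)$.

**Algorithm 1 (Source-Only Boosting).** The inputs are $S$, $\epsilon$ and an $\alpha$-weak learner.

* *Phase 1.* Take a smallest $\mathcal N\subseteq\mathcal H$ such that every $h$ has some $h_0\in\mathcal N$ with $S(h\triangle h_0)\le\alpha\epsilon/8$. Draw $h_0$ uniformly from $\mathcal N$, and split $X$ into the cells $h_0$ and $X\setminus h_0$.
* *Phase 2.* Repeat $D=\lceil32\alpha^{-2}\ln(8/\epsilon)\rceil$ times: split every cell $C$ with $S(C)>0$ by the sign of a fresh copy of $\psi_{S_C}$.
* *Phase 3.* Give each final cell an independent uniform sign. Return the resulting function $\phi$.

Fix a set $h$ that witnesses a shift. The analysis attaches to each path in this tree a score depending on $h$. As long as $h$ is rare in the current cell, the score is a martingale for a random source point and drifts upward for *every* point of $h$. This pointwise drift covers all targets.

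### 3.2 Example: Linear Discriminators

Halfspaces in $\mathbb R^d$ satisfy
$$\lambda\ge\frac1{3(d+1)}.\tag{2}$$
It suffices to consider $P$ with rational entries, and hyperplanes that miss its finitely many points. Replace each point by a nearby cluster, so that $\nu$ becomes uniform on a large set in general position.

Forster's theorem [16], applied in homogeneous coordinates, gives unit vectors $u$ for these points with $\mathbb E\,uu^\top=I/(d+1)$. It also gives unit normals $w_h$ such that $\langle w_h,u\rangle>0$ exactly on $h$. Let $F(h,x)$ be the average of $\langle w_h,u\rangle$ over the cluster of $x$. Then $\gamma_2(F)\le1$ and $\mathbb E_PF\ge0$. Since $\mathbb E_u|\langle w_h,u\rangle|\ge1/(d+1)$,
$$\mathbb E_{\pi\times\nu}F\le-\frac1{d+1}+2\operatorname{dens}(P).$$
Now (1) gives (2).

## 4 Theoretical Analysis of Algorithm

We first characterize the classes that admit source-only heads. All proofs are in the appendix.

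**Theorem 1.** *There is an absolute constant $C$ such that, for every $\mathcal H$ and $0<\epsilon<1$, with $\lambda=\lambda(\mathcal H)$,*
$$\Big(\frac{\lambda\epsilon}{2}\Big)^{C/\lambda^3}\ \le\ \delta_{\mathcal H}(\epsilon)\ \le\ \frac{4\lambda}{1-\epsilon}.$$
*The left side is $0$ when $\lambda=0$. For each source on a finite feature space, one head achieves the lower bound for all $\epsilon$ simultaneously.*

**Remark.** There is no intermediate behavior. Any positive power against targets of divergence $0.99$ implies polynomial power against all targets.

The theorem also determines when kernel mean matching can replace an adversary. A head defines the kernel $K(x,y)=\mathbb E\phi(x)\phi(y)$, whose maximum mean discrepancy (MMD) is at least $\mathbb E|T\phi-S\phi|$. Conversely, (G2) turns any kernel with $K(x,x)\le1$ into a head whose response is at least half the MMD. Hence source-dependent bounded kernels control $d_{\mathcal H}$ with a uniform modulus exactly when $\mathcal H$ hides no expanders. In that case the modulus can always be taken to be a power.

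The head in Theorem 1 is random, and the target is fixed before it is drawn. In adaptation, however, the feature extractor is optimized against the heads that were actually stored. The next result covers this case and requires only samples from the source.

**Theorem 2.** *Suppose that $|X|\le2^n$ and that $\mathcal H$ has VC dimension $v$. Let $\tau=\min\{\delta_{\mathcal H}(\epsilon/2),\epsilon/2\}$. From*
$$O\!\Big(\frac n{\tau^4}\Big(v+\log\frac{2n}{\tau\beta}\Big)\Big)$$
*source samples, one can construct $k=O(n/\tau^2)$ functions $\phi_i:X\to\{-1,1\}$ and numbers $c_i$ with the following property. With probability at least $1-\beta$, the loss*
$$L(T)=\frac1k\sum_{i=1}^k|T\phi_i-c_i|$$
*satisfies $L(S)\le\tau/4$, and $L(T)\ge7\tau/8$ simultaneously for all $T$ with $d_{\mathcal H}(S,T)\ge\epsilon$.*

**Remark.** Evaluating $L$ uses no source examples. Any target feature extractor that brings $L$ below $\tau/2$ has aligned its features with the original source features to divergence less than $\epsilon$, however it was found.

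Adaptive access to target averages gains at most a polynomial factor. Suppose a deterministic procedure accepts $S$ and rejects all $\epsilon$-far targets, using $k$ adaptively chosen averages of $[-1,1]$-valued functions, each supplied within tolerance $t$. Record its queries when the answers are the exact source averages. Every far target changes one of them by more than $t$, so a random recorded query has power at least $t/k$.

This can force exponential cost. On $\{0,1\}^{3r}$, take a uniformly random affine subspace over $\mathbb F_2$ of codimension $r$ and a uniformly random point in it. The density is $2^{-r}$, and expansion in characters gives $\rho^2=(2^r-1)/(2^{3r}-1)$. Two-layer ReLU discriminators with $O(r^2)$ units compute these sets, so their class has $\lambda\le2^{-r}$.

Next we ask when the number of frozen heads can be independent of $|X|$. We allow real, unbounded heads and exact averages.

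**Definition 4.1.** Let $k_{\mathcal H}(\epsilon)$ be the least $k$ such that every $S$ has functions $f_1,\dots,f_k:X\to\mathbb R$ for which $Tf_i=Sf_i$ for all $i$ implies $d_{\mathcal H}(S,T)\le\epsilon$.

Let $B_{\mathcal H}(\epsilon)$ be the least $B$ such that every $S$ has $B$ *brackets* $U^-\subseteq U^+\subseteq X$, each with $S(U^+\setminus U^-)\le\epsilon$, and every $h\in\mathcal H$ satisfies $U^-\subseteq h\subseteq U^+$ for one of them.

**Theorem 3.** *For $0<\eta\le1$ and $m=k_{\mathcal H}(\epsilon)+1$,*
$$k_{\mathcal H}(\epsilon)\le B_{\mathcal H}(\epsilon),\qquad B_{\mathcal H}(2\epsilon+2\eta)\le(9m/\eta)^{2m}.$$
*Moreover, the following are equivalent:*

1. *$k_{\mathcal H}(\epsilon)<\infty$ for some $\epsilon<1/2$.*
2. *$B_{\mathcal H}(\epsilon)<\infty$ for every $\epsilon>0$.*
3. *For some constant $C_{\mathcal H}$, we have $k_{\mathcal H}(\epsilon)\le(2/\epsilon)^{C_{\mathcal H}}$ for all $0<\epsilon<1$.*

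This condition is strictly stronger than the one in Theorem 1.

**Theorem 4.** *For all sufficiently large $n$, there is a class $\mathcal H_n$ on $\{-1,1\}^n$ with*
$$\lambda(\mathcal H_n)\ge\frac1{33},\qquad B_{\mathcal H_n}(1/2)\ge2^{\Omega(n)},\qquad k_{\mathcal H_n}(1/8)=\Omega\Big(\frac n{\log n}\Big).$$
*There is also a single class with $\lambda\ge1/33$ and $k_{\mathcal H}(1/8)=\infty$.*

**Remark.** Monitoring a target is therefore easier than supplying a loss against which to train it. For these classes, one random head has constant power against any fixed target at constant divergence. Yet, for the uniform source, every ensemble of $o(n/\log n)$ heads is fooled exactly by some such target. In particular, the factor $n$ in the ensemble size of Theorem 2 is necessary up to a logarithm.

Finally, we determine the power for standard geometric classes.

**Theorem 5.** *Fix $d\ge2$ and $w\ge1$. Suppose that $\mathcal H$ contains all halfspaces of $\mathbb R^d$, and that each of its members is a Boolean combination of at most $w$ halfspaces. Then*
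$$\delta_{\mathcal H}(\epsilon)=\Theta_{d,w}\big(\epsilon^{(d+1)/2}\big).$$

**Remark.** This covers linear discriminators, their disagreement class, and every fixed ReLU architecture that can express halfspaces. No margin, density or moment condition is imposed. Together with (2), it also shows that the exponent $C/\lambda^3$ in Theorem 1 cannot be replaced by $o(1/\lambda)$.

## 5 Related Works

**Unsupervised Domain Adaptation.** Kernel mean matching is a standard alternative to adversarial alignment [4], and stored source statistics are used in source-free adaptation [5]. Gerber et al. [17] compare halfspace discrepancy with energy distance and total variation, the latter for smooth densities. Theorem 5 optimizes over all source-dependent heads and imposes no smoothness. Fang et al. [24] study detection of individual outliers, and Aiyer et al. [26] characterize evaluation of integral probability metrics from samples. Algorithm 1 resembles an isolation forest [6].

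**Statistical Queries and Moment Matching.** For a fixed reference distribution, Feldman [7] characterizes statistical-query testing by a minimax quantity. The first step of Lemma 1 is this duality. Daniely and Feldman [8] relate nonadaptive statistical-query learning to margin complexity. Sandwiching functions are the standard dual of moment matching [9], and they yield discrepancy tests for structured sources [10]. Theorem 3 starts from that duality. Klivans et al. [25] amplify weak distinguishers using samples from both domains. The additions here are amplification from the source alone, the resulting criterion for arbitrary classes, and the separation in Theorem 4.

**Brackets and Expanders.** Alon, Haussler and Welzl [11] used projective planes to show that finite VC dimension does not give the partition properties of geometric classes. Halfspaces have uniformly bounded brackets [12]. Iterating a weak partition property on conditional measures appears in distal regularity [13]. That argument needs large homogeneous rectangles, which the classes of Theorem 4 lack; we use a martingale in their place. Hatami et al. [15] compare rectangle and margin methods for sign-rank. Theorem 1 is analogous to Tessera's theorem [14] that generalized expanders are the obstruction to coarse embedding in Hilbert space.

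## 6 Conclusion

A randomized source-only head can detect every shift in $\mathcal H$-divergence, with power independent of the feature space, exactly when $\mathcal H$ hides no expanders. A frozen ensemble of bounded size requires the stronger condition of bounded bracketing.

These guarantees are one-sided: a small loss certifies a small divergence, but a target of small positive divergence may still have a large loss. We do not provide efficient algorithms. We also leave open whether the sample size in Theorem 2 must grow with $|X|$, and how the power for halfspaces depends on $d$ at fixed $\epsilon$.

## A Proof of Theorem 1

Both bounds are increasing in $\lambda$, so it suffices to treat finite $X$. In Lemmas 1 and 2 we assume $\lambda>0$.

**Lemma 1.** *There is an $\alpha$-weak learner with $\alpha=\lambda/130$.*

*Proof.* Suppose that some $Q$ has no suitable head. By minimax, there is a distribution on pairs $(h,T)$, with $Q(h)\le\alpha$ and $T(h)=1$, such that
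$$\mathbb E|Tf-Qf|\le\alpha\quad\text{for every }f\in\{-1,1\}^X.$$
By convexity we may merge all pairs with the same $h$. Write the result as $P(h,x)=\pi(h)T_h(x)$, let $\nu$ be its marginal on $X$, and discard rows and columns of mass zero.

We have $\|\nu-Q\|_1\le\alpha$, so $\nu(h)\le3\alpha/2$. The matrix $\Delta=P-\pi\times\nu$ satisfies $a^\top\Delta b\le2\alpha$ for all sign vectors. By (G1), there are probability vectors $p,q$ with
$$|a^\top\Delta b|\le4\alpha\|a\|_{L_2(p)}\|b\|_{L_2(q)}.\tag{3}$$

Delete the rows with $p(h)>8\pi(h)$ and the columns with $q(x)>8\nu(x)$. This removes $P$-mass at most $1/4$. Then repeatedly delete any row or column that retains less than a quarter of its original mass.

Let $R$ be the total mass removed. A row or column deleted in the second stage removes at most a third of what it has already lost. Each entry is counted in at most one of these earlier losses. Hence $R\le1/4+R/3$, which gives $R\le3/8$.

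Let $P'$ be the surviving matrix, with unnormalized marginals $\pi',\nu'$. On the survivors, $p\le32\pi'$ and $q\le32\nu'$. By (3), the matrix $P'(h,x)/\sqrt{\pi'(h)\nu'(x)}$ is within operator norm $128\alpha$ of a rank-one matrix. Thus $P'/(1-R)$ has maximal correlation at most $128\alpha$. Its density is at most $(8/5)(3\alpha/2)$. Both numbers are less than $\lambda$, a contradiction. ∎

**Lemma 2.** *The VC dimension $v$ of $\mathcal H$ is at most $8/\lambda^3$.*

*Proof.* Suppose that $s^3$ points are shattered. Choose a uniformly random subset of $s^2$ of them, a set $h$ with that trace, and a uniformly random point $x$ of the subset. The density is $1/s$. The variance bound for sampling without replacement gives $\operatorname{Var}\mathbb E[b(x)\mid h]\le s^{-2}\operatorname{Var}b(x)$, so $\rho\le1/s$. Hence $s\le1/\lambda$, and $v<(1+1/\lambda)^3\le8/\lambda^3$. ∎

**Lemma 3.** *If $d_{\mathcal H}(S,T)\ge\epsilon$, the output of Algorithm 1 satisfies*
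$$\mathbb E|T\phi-S\phi|\ge\frac{\epsilon\,2^{-D/2-1}}{|\mathcal N|}.$$

*Proof.* Fix $h$ with $T(h)-S(h)\ge\epsilon$. Condition on a choice of $h_0$ with $S(h\triangle h_0)\le\alpha\epsilon/8$. This choice has probability $1/|\mathcal N|$.

Suppose that $Q(h)\le\alpha$. Write the absolute value in Definition 3.1 as a maximum over multipliers in $[-1,1]$, and apply minimax to the distributions $T$ supported on $h$. This gives a function $s_Q:\{-1,1\}^X\to[-1,1]$ such that
$$\mathbb E\big[s_Q(\psi_Q)\,(\psi_Q(x)-Q\psi_Q)\big]\ge\alpha\quad\text{for every }x\in h.\tag{4}$$

Consider the subtree rooted at $X\setminus h_0$. Call a node $C$ of depth less than $D$ *blocked* if $S(C)=0$ or $S_C(h)>\alpha$. The maximal blocked nodes are disjoint, so their total source mass is at most $S(h\setminus h_0)/\alpha\le\epsilon/8$.

Follow a point $x\notin h_0$ down the tree. Let $C_t$ be its cell before split $t$, and let $\psi_t$ be the head used there. Until a blocked node is reached, define
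$$Y_t=s_{S_{C_t}}(\psi_t)\big(\psi_t(x)-S_{C_t}\psi_t\big)\in[-2,2].$$
Let $U$ consist of $h_0$, the blocked nodes, and all remaining points with $\sum_{t\le D}Y_t\ge\alpha D/2$. The set $U$ is a union of final cells.

First draw $x\sim S$, and set $Y_t=0$ wherever it is undefined. Conditional on the heads and branches seen so far, $x$ has law $S_{C_t}$. The $Y_t$ are therefore martingale differences. By the Azuma–Hoeffding inequality, their sum reaches $\alpha D/2$ with probability at most $e^{-\alpha^2D/32}\le\epsilon/8$. Consequently,
$$\mathbb E\,S(U)\le S(h_0)+\epsilon/8+\epsilon/8\le S(h)+3\epsilon/8.$$

Next fix any $x\in h\setminus h_0$, and this time set undefined increments to $\alpha$. By (4), every increment has conditional mean at least $\alpha$. The same inequality gives $\Pr(x\notin U)\le\epsilon/8$. Hence $\mathbb E\,T(U)\ge T(h)-\epsilon/8$, and
$$\mathbb E\,[T(U)-S(U)]\ge\epsilon/2.$$

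Let $z_C=T(C)-S(C)$ for the at most $2^{D+1}$ final cells. Since $\sum_C z_C=0$, we have $\mathbb E\|z\|_1\ge\epsilon$. Given the tree, Khintchine's inequality shows that the expected response is at least $2^{-1/2}\|z\|_2\ge2^{-D/2-1}\|z\|_1$. ∎

*Proof of Theorem 1.* Haussler's bound [19] gives $|\mathcal N|\le e(v+1)\big(16e/(\alpha\epsilon)\big)^v$. Lemmas 1–3 now yield the lower bound. To obtain one head for all $\epsilon$, run Algorithm 1 with accuracy $2^{-j}$, choosing $j\ge1$ with probability $2^{-j}$, and enlarge $C$.

For the upper bound, take $P$ with $\rho(P)$ and $\operatorname{dens}(P)$ both at most $\ell$. If $\ell>(1-\epsilon)/2$, then $\delta_{\mathcal H}(\epsilon)\le2\le4\ell/(1-\epsilon)$.

Otherwise, let $S=\nu$ and $T_h=P(\cdot\mid h)$. By Markov's inequality, $S(h)\le1-\epsilon$ with $\pi$-probability at least $1/2$. For these $h$ we have $d_{\mathcal H}(S,T_h)\ge\epsilon$. Every sign function $f$ satisfies $\mathbb E_\pi|T_hf-Sf|\le\rho(P)$. So for every head, one of these targets has $\mathbb E|T_h\phi-S\phi|\le2\ell$. Let $\ell\downarrow\lambda$. ∎

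## B Proof of Theorem 2

For each distribution $P$, fix a head $\phi_P$ whose response is at least $\tau$ for all targets at divergence at least $\epsilon/2$ from $P$. For signed measures $\mu$, define the seminorm
$$\|\mu\|_P=\max\Big\{\mathbb E|\mu\phi_P|,\ \max_h|\mu(h)|\Big\}.$$
The head of the empirical source distribution could overfit. We instead use multiplicative weights, as in [23], to find a distribution $P$ that is close to $S$ in *its own* seminorm.

Start with $P$ uniform. In each round, form an empirical distribution $\hat S$ from $m$ fresh samples. Stop if $\|\hat S-P\|_P\le3\tau/32$. Otherwise, there is $f:X\to[-1,1]$ such that
$$(\hat S-P)f>3\tau/32,\qquad|\mu f|\le\|\mu\|_P\ \text{ for all }\mu.$$
Indeed, take either $\pm\mathbf 1_h$ or $\mathbb E[\operatorname{sign}((\hat S-P)\phi_P)\,\phi_P]$. Replace $P$ by the distribution proportional to $Pe^{\tau f/16}$.

Suppose that $\|\hat S-S\|_P\le\tau/32$ in each round. Every update then has $(S-P)f>\tau/16$. By Hoeffding's lemma, it decreases $\mathrm{KL}(S\|P)$ by at least $\tau^2/512$. The initial divergence is at most $n$, so the procedure stops after $O(n/\tau^2)$ rounds with
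$$\|S-P\|_P\le\tau/8.\tag{5}$$

Given the current $P$, we have $\mathbb E\|\hat S-S\|_P=O(\sqrt{(v+1)/m})$, by the variance bound for the first term and the VC inequality for the second. Changing one sample changes this quantity by at most $2/m$. By bounded differences, $m=O(\tau^{-2}(v+\log\frac{2n}{\tau\beta}))$ makes the supposition hold in all these rounds with probability at least $1-\beta$.

Now draw $\phi_1,\dots,\phi_k$ independently from the law of the final $\phi_P$. Symmetrization, contraction and the finite-class maximal inequality give
$$\mathbb E\sup_T\Big|\frac1k\sum_i|(T-P)\phi_i|-\mathbb E|(T-P)\phi_P|\Big|\le8\sqrt{\frac{2\ln(2|X|)}k}.$$
For $k=O(n/\tau^2)$, choose a realization for which the supremum is at most $\tau/8$, and put $c_i=P\phi_i$. Then (5) gives $L(S)\le\tau/4$. If $d_{\mathcal H}(S,T)\ge\epsilon$, then (5) gives $d_{\mathcal H}(P,T)\ge\epsilon/2$, and hence $L(T)\ge7\tau/8$. ∎

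## C Proof of Theorem 3

Given brackets of width $\epsilon$, use their upper sets as heads. If their averages match, then $T(h)\le T(U^+)=S(U^+)\le S(h)+\epsilon$. This proves the first inequality.

For the second, fix $S$ and let $V$ be the span of its heads and the constant function. Linear programming duality gives
$$\max\{T(h):T\ge0,\ Tf=Sf\ \text{ for all }f\in V\}=\min\{Su:u\in V,\ u\ge\mathbf 1_h\}.$$
So each $h$ has a majorant $u_h\in V$ with $S(u_h-\mathbf 1_h)\le\epsilon$.

Restrict $V$ to the support of $S$, give it the $L_1(S)$ norm, and choose an Auerbach basis $e_1,\dots,e_{m'}$, where $m'\le m$. Thus the basis vectors and their coordinate functionals all have norm $1$. The coordinates of $u_h$ lie in $[-2,2]$. Round them toward zero to multiples of $\eta/(2m)$, obtaining $u_h'$, and put
$$g_h=u_h'+\frac\eta{2m}\sum_i|e_i|.$$
Then $g_h\ge u_h$ and $S(g_h-u_h)\le\eta$. There are at most $(9m/\eta)^m$ different functions $g_h$.

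The set $U_h=\{g_h\ge1\}\cup(X\setminus\operatorname{supp}S)$ contains $h$ and satisfies $S(U_h\setminus h)\le\epsilon+\eta$. Pairing it with the lower set $X\setminus U_{X\setminus h}$ proves the second inequality.

Finally, $B_{\mathcal H}(ab)\le B_{\mathcal H}(a)B_{\mathcal H}(b)$. To see this, refine each bracket of width at most $a$ using brackets of width $b$ for $S$ conditioned on its gap. Statement 1 and the second inequality give $B_{\mathcal H}(a)<\infty$ for some $a<1$. Iteration then gives a polynomial bound on $B_{\mathcal H}$, proving statements 2 and 3. Each of these implies statement 1. ∎

## D Proof of Theorem 4

**Construction.** Let $N=2^n$ and $r=\lceil e^{n/3000}\rceil$. For each $c\in\{-1,1\}^n$, independently draw $r$ noisy copies of $c$, flipping each coordinate with probability $1/4$. Let $h_c$ consist of the copies $x$ with $\langle c,x\rangle\ge n/4$. A copy is discarded with probability at most $e^{-n/32}$. Let $\mathcal H_n$ consist of the sets $h_c$ and their complements.

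Suppose that $c$ is uniform, that $x$ is a noisy copy of it, and that $A,A'$ have densities $a,a'$. Forward and reverse hypercontractivity [22] state that
$$(aa')^2\le\Pr(c\in A,\ x\in A')\le(aa')^{2/3}.\tag{6}$$
Call $(c,x)$ an *incidence* if $x\in h_c$. Put $s_0=re^{-n/128}N$ and $\zeta=(4/r)^{1/4}$. With probability tending to $1$, both of the following hold.

* **(a)** If $|A|=|A'|=s$ with $1\le s\le s_0$, then $A\times A'$ contains fewer than $7s$ incidences.
* **(b)** If $|A|,|A'|\ge\zeta N$, then $A\times A'$ contains an incidence.

For (a), the expected number of draws in $A\times A'$ is at most $rs(s/N)^{1/3}$ by (6). Chernoff's bound and a union bound over the at most $(eN/s)^{2s}$ choices show that the failure probability is at most
$$\sum_{1\le s\le s_0}\big(e^2r^7(s/N)^{1/3}\big)^s\le\sum_{s\ge1}\big(e^2r^{22/3}e^{-n/384}\big)^s=o(1).$$

For (b), the expected number of retained draws in $A\times A'$ is at least $rN(\zeta^4-e^{-n/32})\ge2N$. The probability that there are none is at most $e^{-2N}$, and there are at most $4^N$ choices of $A,A'$. Fix an outcome satisfying (a) and (b).

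**Many Frozen Heads Are Needed.** Let $S$ be uniform. A bracket of width $1/2$ around some $h_c$ has $S(U^+)\le1/2+r/N\le3/4$. Apply (b) with $A'=X\setminus U^+$. The bracket contains $h_c$ for fewer than $\zeta N$ values of $c$. Hence $B_{\mathcal H_n}(1/2)\ge1/\zeta=2^{\Omega(n)}$. Theorem 3, with $\epsilon=\eta=1/8$, gives $k_{\mathcal H_n}(1/8)=\Omega(n/\log n)$.

**No Expander Is Hidden.** Take any $P$ as in Definition 2.2. Let $\mu=\mathbb E_\nu x$ and
$$A=\{c:\langle c,\mu\rangle>n/8\}.$$
Hoeffding's inequality gives $|A|\le e^{-n/128}N$. Both $A$ and $\bigcup_{c\in A}h_c$ therefore have size at most $s_0$.

By (a), every subgraph of the incidence graph between these two sets has at most seven times as many edges as vertices. Hall's theorem then assigns each edge to one of its endpoints, with at most seven edges per vertex. The incidence matrix on the rows in $A$ is thus a sum of two matrices, one with at most seven ones per row and one with at most seven per column. Its $\gamma_2$ norm is at most $2\sqrt7<6$.

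Give each $g\in\mathcal H_n$ one name, either $h_c$ or $X\setminus h_c$, and define
$$F(g,x)=\begin{cases}\mathbf 1[x\in g],&c\in A,\\[2pt] \frac8n\langle c,x-\mu\rangle,&c\notin A,\ g=h_c,\\[2pt] 1,&c\notin A,\ g=X\setminus h_c.\end{cases}$$
Then $F(g,x)\ge1$ whenever $x\in g$. Adding the incidence, linear and constant parts gives $\gamma_2(F)\le6+16+1=23$.

We also have $\mathbb E_\nu F(g,x)\le10\nu(g)$. This is immediate in the first case, and the mean is zero in the second. In the third case,
$$\frac n8\ge\langle c,\mu\rangle\ge\frac n4\big(1-\nu(g)\big)-n\,\nu(g),$$
so $\nu(g)\ge1/10$. By (1),
$$1\le\mathbb E_PF\le10\operatorname{dens}(P)+23\rho(P).$$
Hence $\lambda(\mathcal H_n)\ge1/33$.

To obtain a single class, put the constructions on disjoint domains and take complements in their union. Use the conditional mean of $\nu$ in each block, and set the linear part of $F$ to zero outside the block of $c$. All three bounds on $F$ are unchanged. ∎

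## E Proof of Theorem 5

Constants in this section may depend on $d$ and $w$.

**Construction of the Head.** Fix a finite $X\subset\mathbb R^d$. Represent each of the finitely many traces of $\mathcal H$ using at most $w$ hyperplanes that miss $X$. Around each point of $X$, choose a ball missing all these hyperplanes. Spreading mass uniformly over the balls turns $S,T$ into absolutely continuous measures $\tilde S,\tilde T$, without changing the mass of any $h$.

Polynomial partitioning [20] gives a nonzero polynomial of degree at most $D$ such that the complement of its zero set has $O(D^d)$ connected cells, each of $\tilde S$-mass $O(D^{-d})$. Every hyperplane meets $O(D^{d-1})$ cells, by the same component bound in dimension $d-1$.

Let $M(h,C)=1$ if the cell $C$ meets $h$, and $0$ otherwise. A cell missed by the hyperplanes of $h$ lies entirely inside or outside $h$. Therefore
$$\sum_CM(h,C)\big(\tilde T(C)-\tilde S(C)\big)\ge T(h)-S(h)-O(1/D).\tag{7}$$

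We claim that $\gamma_2(M)=O(D^{(d-1)/2})$. Choose one point in each cell, and let $M'$ be the incidence matrix of these points. Each row of $M-M'$ has $O(D^{d-1})$ nonzero entries, so it suffices to bound $\gamma_2(M')$. We use the identity [21]
$$\gamma_2(M')=\max_{p,q}\big\|\operatorname{diag}(\sqrt p)\,M'\operatorname{diag}(\sqrt q)\big\|_{\rm tr},$$
where $p,q$ are probability vectors.

Any $m$ of the sets $h$ divide $\mathbb R^d$ into $O(m^d)$ membership classes. The packing lemma [19] therefore gives a net of $O(2^{jd})$ columns that approximates every column within squared $L_2(p)$ distance $2^{-j}$. Let $M_j$ replace each column by its approximation, put $M_{-1}=0$, and let $J=\lceil\log_2D\rceil$.

The matrix $M_j-M_{j-1}$ has rank $O(2^{jd})$ and weighted Frobenius norm $O(2^{-j/2})$. Its weighted trace norm is thus $O(2^{j(d-1)/2})$. The remainder $M'-M_J$ has rank $O(D^d)$ and weighted Frobenius norm $O(D^{-1/2})$. Since $d\ge2$, summing the geometric series proves the claim.

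Apply (G2) to $M$, obtaining random cell signs $\sigma$. Let $\phi(x)$ be the sign of the cell containing a uniformly random point of the ball around $x$. Take $D=O(1/\epsilon)$ large enough that the error in (7) is at most $\epsilon/2$. For every $\epsilon$-far target, Jensen's inequality and (7) give
$$\mathbb E|T\phi-S\phi|\ge\mathbb E|\tilde T\sigma-\tilde S\sigma|\ge\frac{\epsilon}{4\gamma_2(M)}=\Omega\big(\epsilon^{(d+1)/2}\big).$$

**Optimality.** Let $S$ be uniform on the unit ball $\mathbb B$. Let $\chi$ be the $d$-th derivative of a nonzero smooth function supported in $[-1,1]$, scaled so that $|\chi|\le1/2$. Then $\int\chi=0$ and $|\hat\chi(t)|^2=O(|t|^{d-1})$ for all real $t$.

For a small $r>0$, a unit vector $\theta$ and $b\in\mathbb R$, put
$$g_{\theta,b}(x)=\chi\Big(\frac{\langle\theta,x\rangle-b}{r}\Big),\qquad dT_{\theta,b}=(1+g_{\theta,b}-Sg_{\theta,b})\,dS.$$
These are probability measures. The density $q$ of $\langle\theta,x\rangle$ under $S$ is smooth and bounded below near $[0,1/2]$. Thus $Sg_{\theta,b}=O(r^2)$ for $b\in[0,1/2]$.

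Choose $u$ with $\int_u^1\chi\ne0$. For $b\in[0,1/2]$, the masses that $T_{\theta,b}$ and $S$ give to the halfspace $\{\langle\theta,x\rangle>b+ur\}$ differ by
$$r\,q(b)\int_u^1\chi+O(r^2).$$
Each of these targets therefore has divergence $\Omega(r)$.

For any measurable $\phi$ with values in $[-1,1]$, let $f=(\phi-S\phi)\mathbf 1_{\mathbb B}/|\mathbb B|$. Then $T_{\theta,b}\phi-S\phi=\int fg_{\theta,b}$. Plancherel's theorem in $b$, followed by polar coordinates, gives
$$\int_{\mathbb S^{d-1}}\int_{\mathbb R}\Big|\int fg_{\theta,b}\Big|^2db\,d\theta=\frac{r^2}{2\pi}\int_{\mathbb S^{d-1}}\int_{\mathbb R}|\hat f(t\theta)|^2|\hat\chi(rt)|^2\,dt\,d\theta=O(r^{d+1})\,\|f\|_2^2.$$
Since $\|f\|_2=O(1)$, every head has average response $O(r^{(d+1)/2})$ over uniform $\theta$ and $b\in[0,1/2]$.

Finally, partition $\mathbb B$ into finitely many cells of diameter at most $r^2$, and move the mass of each cell to one of its points. The mass of a halfspace changes by $O(r^2)$. A head on the resulting finite space extends to a piecewise constant head on $\mathbb B$ with the same responses. Taking $r$ to be a sufficiently large constant multiple of $\epsilon$ proves $\delta_{\mathcal H}(\epsilon)=O(\epsilon^{(d+1)/2})$ for small $\epsilon$. For the remaining $\epsilon$, use $\delta_{\mathcal H}(\epsilon)\le2$. ∎
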